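# Escaping higher order saddle points with two Gaussian steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a degenerate saddle point, neither the gradient nor the Hessian reveals a descent direction. Anandkumar and Ge (2016) showed how to escape such points with third derivatives. Their guarantee loses a factor $Q=\Theta(n^{3/2})$ in dimension $n$, and they left its improvement open. Under their smoothness assumption we obtain $Q=3n^{3/4}$ and prove that this is optimal up to a constant. The number of iterations needed for third order accuracy $\epsilon$ drops from the best earlier bound $O(n^6\epsilon^{-4})$ to $O(n^{5/2}\epsilon^{-4})$, and the algorithm never evaluates a third derivative. We also find approximate third order local minima from function values and gradients alone.

## 1 Introduction

Most large models in machine learning are trained by local search on a non-convex objective, and saddle points are a basic obstacle to such methods. When the Hessian has a negative eigenvalue the obstacle is well understood: cubic regularization (Nesterov and Polyak, 2006) and noisy gradient methods (Jin et al., 2021) escape in a number of iterations that is nearly independent of the dimension.

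Much less is known when the Hessian is positive semidefinite and singular, as often happens in overspecified models. Anandkumar and Ge (2016) gave the first efficient algorithm that converges to a third order local minimum, and proved that fourth order local minima are NP-hard to find. Their algorithm moves along one direction in which the third derivative is large compared with the Hessian. The price is a high power of the dimension, both in the running time and in the quality of the output.

In this paper we escape in a different way. We first take a Gaussian step, which may increase the objective. If the third derivative is large, this step creates negative curvature, typically in many directions. A second Gaussian step then uses all of those directions at once.

### 1.1 Summary of Results

We use the third order measure $C_Q(z)$ of Anandkumar and Ge (Definition 2). Roughly, $C_Q(z)\le\epsilon_3$ says that on the subspace where the Hessian is at most $\tau$, the third derivative has Frobenius norm at most $\max\{\epsilon_3,Q\sqrt{12L\tau}\}$. Here $L$ is the Lipschitz constant of the third derivative. A smaller $Q$ gives a stronger guarantee. Let $\Delta$ bound the initial gap to the infimum.

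**Theorem 1.** (Informal) *Let $Q=3n^{3/4}$. A randomized algorithm finds a point with $\|\nabla f\|\le\epsilon_1$, $\nabla^2f\succeq-\epsilon_2I$ and $C_Q\le\epsilon_3$ using*
$$O\Big(1+\Delta\big(L^{1/3}\epsilon_1^{-4/3}+L\epsilon_2^{-2}+n^{5/2}L^3\epsilon_3^{-4}\big)\Big)$$
*Hessian evaluations, polynomial work per evaluation, and no third derivatives (see Theorem 6). With vanishing tolerances, its limit points are almost surely third order local minima (see Theorem 7).*

The table compares the cost of reaching $C_Q\le\epsilon_3$, with $\Delta$ and the Lipschitz constants fixed.

| | Highest derivative used | $Q$ | Iterations |
|---|---|---|---|
| Anandkumar and Ge (2016) | third | $n^{3/2}$ | $n^{27/4}\epsilon_3^{-9/2}$ |
| Zhu, Han and Jiang (2020) | third | $n^{3/2}$ | $n^{6}\epsilon_3^{-4}$ |
| This paper | second | $n^{3/4}$ | $n^{5/2}\epsilon_3^{-4}$ |

The exponent $3/4$ cannot be lowered, even with unlimited computation.

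**Theorem 2.** (Informal) *If $Q\le cn^{3/4}$ for a small constant $c$, there is a coercive function for which no point has both a small gradient and a small $C_Q$ (see Theorem 10).*

A similar idea works without Hessians and under a weaker Lipschitz condition on the third derivative. In that setting the optimal value is $Q=\Theta(n)$.

**Theorem 3.** (Informal) *If the gradient is also Lipschitz, then $\tilde O(\epsilon^{-5/3})$ function values and gradients suffice to find a point with gradient norm at most $\epsilon$, Hessian at least $-O(\epsilon^{2/3})I$, and $C_{80n}=O(n\epsilon^{1/3})$. The number of queries is polylogarithmic in $n$ (see Theorem 9).*

### 1.2 Related Work

The closest work is Anandkumar and Ge (2016), which we review in Section 3. Zhu, Han and Jiang (2020) made that algorithm adaptive to unknown Lipschitz constants and obtained the rate $\max\{\epsilon_1^{-4/3},\epsilon_2^{-2},\epsilon_3^{-4}\}$. They kept the original third order step and its value of $Q$. Lucchi and Kohler (2019) obtain the same exponents with sub-sampled tensors. Cartis, Gould and Toint (2020) prove sharp evaluation bounds for critical points of every order, but their subproblems must be solved globally and are NP-hard in general.

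For second order points, the rate $\max\{\epsilon_1^{-4/3},\epsilon_2^{-2}\}$ is due to Cartis, Gould and Toint (2017). He and Zhang (2026) reach it up to logarithms without third derivatives, using proximal Newton steps. Our second order subroutine is a variant of that approach, and we claim no novelty for its rate.

Among first order methods, Carmon et al. (2017) find a point with gradient norm $\epsilon$ in $\tilde O(\epsilon^{-5/3})$ queries, and we borrow their two-sided negative curvature step. Zhou (2026) proved a matching lower bound for deterministic algorithms; see Zhang et al. (2026) for randomized ones. These results give no third order guarantee. Jin et al. (2021) asked whether simple variants of gradient descent can provide one. Theorem 3 shows that first order information is enough, although our method is more elaborate than perturbed gradient descent.

Two further ingredients have precedents. Reducing a tensor to a matrix slice is standard in approximation algorithms for cubic forms (Khot and Naor, 2008; He, Li and Zhang, 2010). Steps in the extreme eigenspace of a Hessian, including Gaussian steps, are used in spin glass optimization (Subag, 2021; Jekel, Sandhu and Shi, 2025).

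## 2 Preliminaries

### 2.1 Critical Points

Throughout, $f:\mathbb R^n\to\mathbb R$ is three times continuously differentiable and $f(x^{(0)})-\inf f\le\Delta<\infty$. We work with exact oracles and exact real arithmetic, including eigendecompositions and Gaussian sampling.

**Definition 1.** A critical point $x$ is a *third order local minimum* if there is a constant $C$ such that $f(y)\ge f(x)-C\|y-x\|^4$ for all $y$ near $x$.

Anandkumar and Ge (2016, Theorem 6) characterize these points when $\nabla^3f$ is Lipschitz. A point $x$ is a third order local minimum exactly when $\nabla f(x)=0$, $\nabla^2f(x)\succeq0$, and the cubic form of $\nabla^3f(x)$ vanishes on the kernel of $\nabla^2f(x)$.

### 2.2 Matrix and Tensor Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A symmetric matrix splits into its positive and negative parts as $M=M_+-M_-$ with $M_\pm\succeq0$. The number $\|M_-\|_F$ is the distance from $M$ to the positive semidefinite cone, so it is subadditive in $M$.

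A symmetric tensor $T$ defines a trilinear form $T(u,v,w)$, and $\|T\|=\max_{\|u\|=1}T(u,u,u)$. We write $T(u)$ for the matrix $T(u,\cdot,\cdot)$ and $T_V$ for the restriction of $T$ to a subspace $V$.

**Assumption 1.** $\|\nabla^3f(x)-\nabla^3f(y)\|_F\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$.

Assumption 1 is the one made by Anandkumar and Ge, and it implies Assumption 2. When the base point is clear, we call the first three derivatives there $g,H,T$ and write
$$f(x+s)=f(x)+\langle g,s\rangle+\tfrac12s^\top Hs+\tfrac16T(s,s,s)+R(s).$$
Thus $\nabla^2f(x+s)=H+T(s)+\nabla^2R(s)$. Integrating Assumption 2 along a segment gives
$$|R(s)|\le\tfrac L{24}\|s\|^4,\qquad\|\nabla R(s)\|\le\tfrac L6\|s\|^3,\qquad\|\nabla^2R(s)\|\le\tfrac L2\|s\|^2.\tag{1}$$
Under Assumption 1 the same integration gives
$$\|\nabla^2R(s)\|_F\le\tfrac L2\|s\|^2.\tag{2}$$

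## 3 Overview of the Competitive Subspace Algorithm

In this section we recall the measure and the guarantee that we improve. At a point $z$, let $S_\tau$ be the span of the eigenvectors of $H$ with eigenvalue at most $\tau$.

**Definition 2** (Anandkumar and Ge, 2016). For $Q>0$ let
$$C_Q(z)=\max\big\{\|T_{S_\tau}\|_F:\ \tau\in\mathbb R,\ \|T_{S_\tau}\|_F^2\ge12LQ^2\tau\big\}.$$
The largest admissible $S_\tau$ is the *competitive subspace*. We also write $D_Q(z)$ for the same quantity with the spectral norm in both places.

Both measures are non-increasing in $Q$. We will use the following consequence of the definition. Suppose $C_Q(z)>0$, and put $\tau^*=C_Q(z)^2/(12LQ^2)$. The competitive subspace lies inside $S_{\tau^*}$, so
$$\|T_{S_\tau}\|_F^2\ge C_Q(z)^2\ge6LQ^2\tau\qquad\text{for all }\tau\in[\tau^*,2\tau^*].\tag{3}$$
The same holds for $D_Q$ and the spectral norm.

**Theorem 4** (Anandkumar and Ge, 2016, Theorem 8). *Suppose Assumption 1 holds and the Hessian is Lipschitz. There is an algorithm with $Q=\Theta(n^{3/2})$ such that one of its first $t$ iterates has $\|\nabla f\|=O(t^{-2/3})$, $\nabla^2f\succeq-O(t^{-1/3})I$ and $C_Q=O(Qt^{-2/9})$. The hidden constants depend on $\Delta$ and the two Lipschitz constants.*

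Their third order step needs a unit vector $u$ in the competitive subspace with $T(u,u,u)\ge C_Q/Q$, and it gains $C_Q^4/(24L^3Q^4)$. Some tensors have $\|T\|_F=\Omega(n)\|T\|$ (Lemma 4). So no way of choosing $u$ can take this analysis below $Q=\Theta(n)$.

## 4 A Quantitative Third Order Necessary Condition

In this section we show that a third derivative of size about $k^{3/4}\sqrt{L\tau}$, on a $k$-dimensional subspace of curvature at most $\tau$, already allows descent.

> **Algorithm 1: Escape$(z,V,\tau)$**
>
> Let $P$ be the orthogonal projection onto $V$ and $k=\dim V$. If $k=0$, return $z$.
> 1. Draw $s\sim\mathcal N(0,\sigma^2P)$, where $\sigma^2=\tau/(L\sqrt k)$.
> 2. Let $N=\big(P\,\nabla^2f(z+s)\,P\big)_-$.
> 3. Draw $w\sim\mathcal N(0,\alpha N)$, where $\alpha=2/(L\sqrt k)$.
> 4. Return whichever of $z$ and $z+s+w$ has the smaller value.

**Theorem 5.** *Suppose Assumption 1 holds, $\tau>0$, $k\ge1$, and $PHP\preceq\tau P$ at $z$. If $C=\|T_V\|_F$ satisfies $C^2\ge32L\tau k^{3/2}$, then*
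$$\mathbb Ef(z+s+w)\le f(z)-\frac{\tau C^2}{24L^2k}.$$

No condition on the gradient is needed. Before proving the theorem we give a Taylor bound for Gaussian steps. For an isotropic step in $k$ dimensions, its error term is smaller than the one from (1) by a factor of order $\sqrt k$.

**Lemma 1.** *Under Assumption 1, if $s\sim\mathcal N(0,\Sigma)$, then*
$$\mathbb Ef(x+s)\le f(x)+\tfrac12\langle\nabla^2f(x),\Sigma\rangle+\tfrac L8\operatorname{tr}(\Sigma)\,\|\Sigma\|_F.$$

*Proof.* Let $\phi(\theta)=\mathbb Ef(x+\theta s)$. The derivatives of $f$ grow at most polynomially, so we may differentiate under the expectation and use Gaussian integration by parts:
$$\phi'(\theta)=\mathbb E\langle\nabla f(x+\theta s),s\rangle=\theta\,\mathbb E\langle\nabla^2f(x+\theta s),\Sigma\rangle=\theta\langle H,\Sigma\rangle+\theta\,\mathbb E\langle\nabla^2R(\theta s),\Sigma\rangle.$$
The last equality uses $\mathbb ET(s)=0$. By (2), the final term is at most $\frac L2\theta^3\operatorname{tr}(\Sigma)\|\Sigma\|_F$. Now integrate over $\theta\in[0,1]$. ∎

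*Proof of Theorem 5.* By Lemma 1, the cost of the first step is
$$\mathbb Ef(z+s)-f(z)\le\tfrac12\sigma^2k\tau+\tfrac L8\sigma^4k^{3/2}=\frac58\cdot\frac{\sqrt k\,\tau^2}L\le\frac5{256}\cdot\frac{\tau C^2}{L^2k}.\tag{4}$$

Next condition on $s$. Since $N=PNP$, we have $\langle\nabla^2f(z+s),N\rangle=-\|N\|_F^2$ and $\operatorname{tr}N\le\sqrt k\|N\|_F$. Lemma 1 at the point $z+s$ gives
$$\mathbb E_wf(z+s+w)-f(z+s)\le\Big(-\frac\alpha2+\frac{L\alpha^2\sqrt k}8\Big)\|N\|_F^2=-\frac{\|N\|_F^2}{2L\sqrt k}.\tag{5}$$

It remains to show that $N$ is large. Let $X=PT(s)P$, so that $\mathbb E\|X\|_F^2=\sigma^2C^2$. As $X$ and $-X$ have the same distribution, $\mathbb E\|X_-\|_F^2=\sigma^2C^2/2$. We can write
$$X=P\nabla^2f(z+s)P+(\tau P-PHP)-\tau P-P\nabla^2R(s)P.$$
The second term is positive semidefinite. Subadditivity and (2) therefore give
$$\|X_-\|_F\le\|N\|_F+\tau\sqrt k+\tfrac L2\|s\|^2.$$
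Since $\mathbb E\|s\|^4=\sigma^4k(k+2)\le3\sigma^4k^2$, the last term has root mean square at most $\tau\sqrt k$. By Minkowski's inequality,
$$\big(\mathbb E\|N\|_F^2\big)^{1/2}\ge\frac{\sigma C}{\sqrt2}-2\tau\sqrt k\ge\frac{\sigma C}{2\sqrt2},$$
where we used the hypothesis in the form $\sigma^2C^2\ge32\tau^2k$.

The expected gain in (5) is thus at least $\sigma^2C^2/(16L\sqrt k)=\tau C^2/(16L^2k)$. Combining this with (4) proves the theorem, because $\frac1{16}-\frac5{256}>\frac1{24}$. ∎

**Corollary 1.** *Under Assumption 1 with $Q=3n^{3/4}$, every point $z$ satisfies*
$$f(z)-\inf f\ge\frac{C_Q(z)^4}{2592\,L^3n^{5/2}}.$$

*Proof.* If $C_Q(z)>0$, apply Theorem 5 with $\tau=\tau^*=C_Q(z)^2/(108Ln^{3/2})$ and $V=S_\tau$. Its hypothesis follows from (3). ∎

## 5 Algorithm for Finding Third Order Optimal Points

Our algorithm alternates Escape with a second order subroutine. The cost of the subroutine can be charged to the decrease it achieves. Its description and analysis are deferred to Appendix A.1.

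**Lemma 2.** *Under Assumption 2, for any $r>0$ a procedure $\mathrm{Settle}(x,r)$ returns a point $z$ with*
$$f(z)\le f(x),\qquad\|\nabla f(z)\|\le Lr^3,\qquad\nabla^2f(z)\succeq-Lr^2I.$$
*It takes at most $1+2^{21}(f(x)-f(z))/(Lr^4)$ rounds. A round uses at most two Hessians, $O(K)$ gradients, $O(K^3)$ function values and $\mathrm{poly}(n,K)$ arithmetic. Here $K=\lceil\log_2(2+\|H\|/(Lr^2))\rceil$, with $H$ the Hessian at the start of the round.*

Without third derivatives we cannot compute the right threshold $\tau$, so we guess it. Large thresholds are guessed rarely, but they give a proportionally larger gain.

> **Algorithm 2: Third Order Optimization by Gaussian Steps**
>
> Let $Q=3n^{3/4}$ and $\tau_0=\epsilon_3^2/(12LQ^2)$. For $i=0,1,2,\dots$:
> 1. Let $z^{(i)}=\mathrm{Settle}(x^{(i)},r_i)$.
> 2. Draw $j\in\mathbb Z$ with probability $2^{-|j|}/3$, and let $\tau=2^j\tau_0$.
> 3. Let $x^{(i+1)}=\mathrm{Escape}(z^{(i)},S_\tau,\tau)$, with $S_\tau$ taken at $z^{(i)}$.

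**Lemma 3.** *Let $\delta=\epsilon_3^4/(6^5L^3n^{5/2})$. Under Assumption 1, conditionally on the run up to $z^{(i)}$,*
$$\mathbb E\big[f(z^{(i)})-f(x^{(i+1)})\big]\ge\delta\,\min\big\{1,(C_Q(z^{(i)})/\epsilon_3)^6\big\}.$$

*Proof.* The decrease is never negative, so we may assume $c=C_Q(z^{(i)})/\epsilon_3>0$ and count only the choice $j=\lceil\log_2c^2\rceil$. Since $\tau^*=c^2\tau_0$, this choice gives $\tau\in[\tau^*,2\tau^*]$. By (3),
$$\|T_{S_\tau}\|_F^2\ge c^2\epsilon_3^2\ge54L\tau n^{3/2}.$$
So Theorem 5 applies, and the expected decrease is at least
$$\frac{2^{-|j|}}3\cdot\frac{2^j\tau_0\,c^2\epsilon_3^2}{24L^2n}=\min\{1,4^j\}\,c^2\delta\ge\min\{1,c^6\}\,\delta.\qquad∎$$

We can now state the main theorem. Call $z$ *good* if $\|\nabla f(z)\|\le\epsilon_1$, $\nabla^2f(z)\succeq-\epsilon_2I$ and $C_Q(z)\le\epsilon_3$.

**Theorem 6.** *Under Assumption 1, run Algorithm 2 with $r_i=r=\min\{(\epsilon_1/L)^{1/3},(\epsilon_2/L)^{1/2}\}$, and let $t=1+\lfloor10\Delta/\delta\rfloor$. Then:*

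1. *Over the whole run, the expected number of indices $i$ for which $z^{(i)}$ is not good is at most $\Delta/\delta$.*
2. *A uniformly random one of $z^{(0)},\dots,z^{(t-1)}$ is good with probability at least $9/10$. For every integer $m\ge1$, the first $mt$ iterates contain a good point with probability at least $1-10^{-m}$.*
3. *The number of Hessian evaluations in the first $t$ iterations is always*
$$O\Big(1+\Delta\big(L^{1/3}\epsilon_1^{-4/3}+L\epsilon_2^{-2}+n^{5/2}L^3\epsilon_3^{-4}\big)\Big).$$

*Proof.* By Lemma 2, every $z^{(i)}$ meets the gradient and Hessian conditions. Function values never increase along $x^{(0)},z^{(0)},x^{(1)},\dots$, so summing Lemma 3 gives
$$\mathbb E\sum_{i\ge0}\min\big\{1,(C_Q(z^{(i)})/\epsilon_3)^6\big\}\le\Delta/\delta.\tag{6}$$
This proves part 1 and the first claim of part 2. The same bound holds for each later block of $t$ iterations, conditionally on the past. Each block therefore lacks a good point with conditional probability at most $1/10$, which gives the second claim.

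The $t$ calls to Settle take at most $t+2^{21}\Delta/(Lr^4)$ rounds in total. Each round and each call to Escape uses $O(1)$ Hessians. Substituting $t$ and $r$ gives part 3. ∎

*Remark 1.* If third derivatives are available, then $C_Q$ can be computed by trying the at most $n$ nonzero subspaces $S_\tau$. We can then stop at the first good iterate. The output is always correct, and the bound in part 3 holds in expectation.

The algorithm also has the right limiting behavior.

**Theorem 7.** *Under Assumption 1, run Algorithm 2 with any $\epsilon_3>0$ and any positive sequence $r_i\to0$. Almost surely, $C_Q(z^{(i)})\to0$ and every limit point of $(z^{(i)})$ is a third order local minimum. Limit points exist if $\{x:f(x)\le f(x^{(0)})\}$ is bounded.*

*Proof.* Inequality (6) does not depend on the choice of $r_i$. Its sum is therefore almost surely finite, and then $C_Q(z^{(i)})\to0$. Let $z$ be a limit point. Lemma 2 gives $\nabla f(z)=0$ and $\nabla^2f(z)\succeq0$.

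Suppose $\nabla^3f(z)$ has Frobenius norm $a>0$ on the kernel of $\nabla^2f(z)$. Choose $\tau>0$ below every positive eigenvalue of $\nabla^2f(z)$ and with $12LQ^2\tau<a^2$. Along a subsequence converging to $z$, the projection onto $S_\tau$ converges to the projection onto the kernel, because $\tau$ is not an eigenvalue of the limit. Hence $\|T_{S_\tau}\|_F\to a$, and so $\liminf C_Q\ge a$ along the subsequence. This is a contradiction, and the characterization in Section 2.1 applies.

The last claim holds because the iterates stay in the level set. ∎

One may prefer to measure the third derivative in the spectral norm. That norm is NP-hard to compute, but Theorem 5 holds for arbitrary subspaces, and a suitable one can be found efficiently. The proof is in Appendix A.2.

**Theorem 8.** *Suppose Assumption 1 holds and third derivatives are available. Let $Q=121n^{1/4}$. A variant of Algorithm 2, with one third derivative and polynomial extra work per iteration, satisfies Theorem 6 with $D_Q$ in place of $C_Q$, with $\delta=\Theta(\epsilon_3^4/(L^3\sqrt n))$, and with $\sqrt n$ in place of $n^{5/2}$.*

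## 6 Finding Third Order Optimal Points with Gradients

In this section the algorithm sees only function values and gradients. We replace the projection onto $S_\tau$ by a linear solve, and the second Gaussian step by a single negative curvature step.

The procedure $\mathrm{Curv}(x,\nu)$ searches for a unit vector $v$ with $v^\top Hv\le-\nu/2$. It returns the best of $x$ and $x\pm\sqrt{3\nu/L}\,v$, or returns $x$ if it finds no such vector. The search is required to succeed when $\lambda_{\min}(H)<-\nu$. Averaging the Taylor expansion over the two signs and using (1) gives
$$\lambda_{\min}(\nabla^2f(x))<-\nu\quad\Longrightarrow\quad f(\mathrm{Curv}(x,\nu))\le f(x)-\frac{3\nu^2}{8L}.\tag{7}$$

Assume $\|\nabla^2f\|\le\ell$ everywhere, and let $p\in(0,1)$ be the failure probability. Put $r=(\epsilon/L)^{1/3}$, $\gamma=Lr^2$ and $M=1+\Delta/(Lr^4)$.

> **Algorithm 3: Third Order Optimization with Gradients**
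>
> Start from $x=x^{(0)}$.
> 1. Let $z=\mathrm{Settle}(x,r)$, and write $H=\nabla^2f(z)$.
> 2. For each $\tau=2^j\gamma$ with $0\le j\le\lceil\log_2(\ell/\gamma)\rceil$, make $\lceil8\ln(2M/p)\rceil$ independent trials:
>    - Draw $\xi\sim\mathcal N(0,I/n)$, and abandon the trial if $\|\xi\|>4$.
>    - Find $s$ with $\|(H/\tau+2I)s-\sqrt{\tau/L}\,\xi\|\le\tau/\sqrt{2\ell L}$.
>    - Compute $\mathrm{Curv}(z+s,16\tau)$ and $\mathrm{Curv}(z-s,16\tau)$.
> 3. If one of the resulting points has value at most $f(z)-Lr^4$, call it $x$ and go to step 1. Otherwise output $z$.

**Theorem 9.** *Suppose Assumption 2 holds, $\|\nabla^2f\|\le\ell$ everywhere, and $\epsilon$ is small enough that $\gamma\le\ell$ and $Lr^4\le\Delta$. Algorithm 3 can be implemented with*
$$\tilde O\big(\Delta\,\ell^{1/2}L^{1/6}\epsilon^{-5/3}\big)$$
*evaluations of $f$ and $\nabla f$. With probability at least $1-p$, its output satisfies $\|\nabla f(z)\|\le\epsilon$, $\nabla^2f(z)\succeq-L^{1/3}\epsilon^{2/3}I$, and*
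$$C_{80n}(z)\le280\,nL^{2/3}\epsilon^{1/3},\qquad D_{80\sqrt n}(z)\le280\sqrt n\,L^{2/3}\epsilon^{1/3}.$$
*The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/p$, $\ell/\gamma$ and $M$.*

Up to these logarithms, this is the query bound of Carmon et al. (2017) for the gradient condition alone. The idea of the proof is that the average of $f(z+s)$ and $f(z-s)$ is not much above $f(z)$. So either one of the two points is already an improvement, or both are cheap to reach. If the third derivative is large, one of them has enough negative curvature to repay that cost. The details are in Appendix A.3.

## 7 Lower Bounds for the Dependency on the Dimension

In this section we show that the values of $Q$ in our bounds on $C_Q$ are optimal up to constants. For smaller $Q$, the points we are looking for may not exist.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.*

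1. *There is a coercive $f$ satisfying Assumption 1 such that, for all $Q\le cn^{3/4}$, every $x$ with $\|\nabla f(x)\|\le1/2$ has $C_Q(x)\ge cn$.*
2. *For the same $f$ and every $Q$, we have $f(0)-\inf f\le C_Q(0)^4/(cL^3n^{5/2})$.*
3. *There is a coercive $f$ with bounded Hessian satisfying Assumption 2 such that, for all $Q\le cn$, every $x$ with $\|\nabla f(x)\|\le1/2$ has $C_Q(x)\ge cn$.*

Part 2 shows that Corollary 1 is tight. In particular, no third order step can guarantee a decrease of larger order than ours. The constructions use a standard fact about random tensors, proved in Appendix A.4.

**Lemma 4.** *For $n\ge26$ there is a symmetric tensor $W$ with $\|W\|=1$ and $\|W\|_F\ge n/13$.*

*Proof of Theorem 10.* Let $f(x)=\frac16W(x,x,x)+\frac14\|x\|^4$. Then
$$\nabla^2f(x)=W(x)+\|x\|^2I+2xx^\top,\qquad\nabla^3f(x)=W+U_x,$$
where $(U_x)_{ijk}=2(I_{ij}x_k+I_{ik}x_j+I_{jk}x_i)$. The tensor $U_x$ is linear in $x$, and $\|U_x\|_F^2=4(3n+6)\|x\|^2\le16n\|x\|^2$. So Assumption 1 holds with $L=4\sqrt n$.

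We have $\|\nabla f(x)\|\ge\|x\|^3-\frac12\|x\|^2$, so $\|\nabla f(x)\|\le1/2$ forces $\|x\|\le1$. At such a point $S_4=\mathbb R^n$ and
$$\|\nabla^3f(x)\|_F\ge n/13-4\sqrt n\ge n/14.$$
If $Q\le n^{3/4}/200$, then $12LQ^2\cdot4\le(n/14)^2$. The whole space is then competitive and $C_Q(x)\ge n/14$. This proves part 1.

The Hessian vanishes at the origin, so $C_Q(0)=\|W\|_F\ge n/13$ for every $Q$. Also $f(0)-\inf f\le\max_{\rho\ge0}(\rho^3/6-\rho^4/4)=1/192$, while $L^3n^{5/2}=64n^4$. This proves part 2.

For part 3, fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $h(x)=\frac16\psi(\|x\|^2)W(x,x,x)$. By the product and chain rules, the first four derivatives of $h$ have spectral norm at most an absolute constant $B\ge1$.

Take $f=h+B\|x\|^2$ and $L=B$. Then $BI\preceq\nabla^2f\preceq3BI$ and $\nabla f(0)=0$, so $\|\nabla f(x)\|\le1/2$ forces $\|x\|\le1/2$. At such a point $\nabla^3f=W$ and $S_{3B}=\mathbb R^n$. Hence $C_Q(x)\ge n/13$ whenever $Q\le n/(78B)$. ∎

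## 8 Conclusion

We have determined the best possible dimension factor in the competitive subspace guarantee. It is $\Theta(n^{3/4})$ when the third derivative is Lipschitz in the Frobenius norm, and $\Theta(n)$ when it is Lipschitz in the spectral norm. Both values are attained efficiently without third derivatives.

Several questions remain. Theorem 10 limits the progress of one step, but it is not an oracle lower bound for a whole run. Can a long run beat $n^{5/2}\epsilon_3^{-4}$? Can the factor $n^{1/4}$ in Theorem 8 be reduced polynomially by an efficient algorithm? Finally, our methods need $L$ and exact oracles, and it would be useful to have adaptive and stochastic versions.

## A Omitted Proofs

### A.1 The Second Order Step, Proof of Lemma 2

Replacing $f$ by $y\mapsto f(ry)/(Lr^4)$, we may assume $L=r=1$. In a round that starts at $x$, call a point a *success* if its value is at most $f(x)-2^{-21}$. As soon as a tested point is a success, the round ends and the next round starts there. With Hessian access, Curv uses a bottom eigenvector. We allow inexact linear solves for use in Appendix A.3.

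> **Algorithm 4: One round of Settle**
>
> 1. Test $\mathrm{Curv}(x,1)$.
> 2. Let $A=H+2I$, let $\chi=2+\|H\|$ (or any larger number), and let $K=\lceil\log_2\chi\rceil$ and $s_0=0$. For $k=0,\dots,K$:
>    - Let $b_k=\nabla f(x+s_k)+2s_k$.
>    - Find $d_k$ with $\|Ad_k-b_k\|\le\|b_k\|/(10\sqrt\chi)$.
>    - Let $s_{k+1}=s_k-d_k$ and $u_k=d_k/\sqrt{12\langle b_k,d_k\rangle}$, with $u_k=0$ if $d_k=0$.
> 3. Test $x-3\cdot2^{-9}u_0$ and all points $x\pm u_i\pm u_j\pm u_k$ with $0\le i,j,k\le K$.
> 4. Let $z=x+s_K$ and test $\mathrm{Curv}(z,1)$. If this is not a success, stop and return $z$.

The cost of a round is as claimed, and every round except the last gains $2^{-21}$. So it suffices to prove that a round with no success returns a valid $z$.

By step 1 and (7), we have $I\preceq A\preceq\chi I$. Write $|v|=\sqrt{v^\top Av}\ge\|v\|$ and $e_k=b_k-Ad_k$. From $\|b_k\|\le\sqrt\chi\,|d_k|+\|e_k\|$ and the accuracy of the solve,
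$$\|e_k\|\le\tfrac19|d_k|,\qquad\tfrac89|d_k|^2\le\langle b_k,d_k\rangle\le\tfrac{10}9|d_k|^2,\qquad\|b_k\|\le2\sqrt\chi\,|d_k|.\tag{8}$$
In particular, $\frac14\le|u_k|\le\frac13$ unless $d_k=0$.

*The third derivative is bounded on the computed directions.* Let $o(s)=\langle g,s\rangle+\frac16T(s,s,s)$. For $s=\pm u_i\pm u_j\pm u_k$ we have $|s|\le1$, so (1) gives
$$-2^{-21}<f(x+s)-f(x)\le o(s)+\tfrac12+\tfrac1{24}.$$
Thus $o(s)\ge-1$, and since $o$ is odd, $|o(s)|\le1$. The polarization identity
$$8T(u_i,u_j,u_k)=\sum_{a,b,c\in\{\pm1\}}abc\;o(au_i+bu_j+cu_k)$$
shows that $|T(u_i,u_j,u_k)|\le1$. Therefore
$$|T(d_i,d_j,d_k)|\le64\,|d_i|\,|d_j|\,|d_k|.\tag{9}$$

*The first step is short.* Suppose $|d_0|>2^{-9}$, and let $s=-3\cdot2^{-9}u_0$. Then $\frac34\cdot2^{-9}\le|s|\le2^{-9}$. As $b_0=g$, (8) gives $\langle g,s\rangle\le-\frac89|s|^2$. By (1) and (9),
$$f(x+s)-f(x)\le\Big(-\tfrac89+\tfrac12+\tfrac{64}6|s|+\tfrac1{24}|s|^2\Big)|s|^2\le-\tfrac13|s|^2\le-2^{-21}.$$
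This would be a success, so $|d_0|\le2^{-9}$.

*The later steps contract.* Let $\Phi(s)=f(x+s)+\|s\|^2$, so that $b_k=\nabla\Phi(s_k)$. Let $k<K$, and assume $|d_j|\le2^{-9-j}$ for all $j\le k$. Any $s$ on the segment from $s_k$ to $s_{k+1}$ equals $-\sum_{j\le k}\theta_jd_j$ with $\theta_j\in[0,1]$, and $\sum_{j\le k}|d_j|\le2^{-8}$. By (1) and (9), for $l\in\{k,k+1\}$,
$$\big|d_l^\top(\nabla^2\Phi(s)-A)d_k\big|\le(64\cdot2^{-8}+2^{-17})\,|d_k|\,|d_l|\le\tfrac13|d_k|\,|d_l|.\tag{10}$$
Now
$$b_{k+1}=e_k-\int_0^1\big(\nabla^2\Phi(s_k-\theta d_k)-A\big)d_k\,d\theta.$$
Taking the inner product with $d_{k+1}$ and using (8) and (10) gives $\frac89|d_{k+1}|^2\le(\frac19+\frac13)|d_k||d_{k+1}|$. So $|d_{k+1}|\le|d_k|/2$, which completes the induction. The same two inequalities give
$$\Phi(s_{k+1})-\Phi(s_k)\le-\tfrac89|d_k|^2+\tfrac12\cdot\tfrac43|d_k|^2\le0.$$

*The output is valid.* We have $f(z)\le\Phi(s_K)\le\Phi(0)=f(x)$ and
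$$\|\nabla f(z)\|\le\|b_K\|+2\|s_K\|\le2\sqrt\chi\cdot2^{-9-K}+2^{-7}\le1.$$
Finally $\nabla^2f(z)\succeq-I$, since otherwise (7) would make step 4 a success. ∎

### A.2 Proof of Theorem 8

**Lemma 5.** *Given a symmetric tensor $T$, a subspace $S\subseteq\mathbb R^n$ and $\theta>0$, a polynomial time procedure either certifies $\|T_S\|\le52\theta$, or finds $V\subseteq S$ of dimension $k\ge1$ with $\|T_V\|_F^2\ge\theta^2k(k/n)^{1/4}$.*

*Proof.* Start with $V=S$. Stop if $V=\{0\}$ or if $V$ satisfies the inequality. Otherwise let $P$ project onto $V$, and consider the quadratic form $v\mapsto\|PT(v)P\|_F^2$ on $V$. Its trace is $\|T_V\|_F^2<\theta^2k(k/n)^{1/4}$. Let $V'$ be the span of its eigenvectors with eigenvalue at least $2\theta^2(k/n)^{1/4}$. Then $\dim V'<k/2$.

Write a unit vector $u\in V$ as $u'+u''$, with $u'\in V'$ and $u''\perp V'$. We have
$$T(u,u,u)-T(u',u',u')=T(u'',u,u)+T(u'',u',u)+T(u'',u',u').$$
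Each term on the right is at most $\|PT(u'')P\|_F\le\sqrt2\,\theta(k/n)^{1/8}$. Hence $\|T_V\|\le\|T_{V'}\|+3\sqrt2\,\theta(k/n)^{1/8}$.

Replace $V$ by $V'$ and repeat. If we reach $\{0\}$, then $\|T_S\|\le3\sqrt2\,\theta\sum_{i\ge0}2^{-i/8}\le52\theta$. ∎

*Proof of Theorem 8.* Use $Q=121n^{1/4}$ in Algorithm 2, and change step 3 as follows. Apply Lemma 5 with $S=S_\tau$ and $\theta^2=32L\tau\sqrt n$. If it finds a subspace $V$, call $\mathrm{Escape}(z^{(i)},V,\tau')$ with $\tau'=\tau(n/k)^{1/4}\ge\tau$. Otherwise stay at $z^{(i)}$.

When $V$ is found, $\|T_V\|_F^2\ge32L\tau'k^{3/2}$. Theorem 5 then gives an expected decrease of at least
$$\tfrac43\sqrt k\,\tau'^2/L=\tfrac43\sqrt n\,\tau^2/L.$$

If $D_Q(z^{(i)})>\epsilon_3$, then the spectral version of (3) gives some $j\ge0$ for which $\|T_{S_\tau}\|^2\ge6LQ^2\tau>(52\theta)^2$. For this $j$ a subspace is found. It is drawn with probability $2^{-j}/3$, so the expected decrease of the iteration is at least
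$$\delta:=\frac{4\sqrt n\,\tau_0^2}{9L}=\Theta\Big(\frac{\epsilon_3^4}{L^3\sqrt n}\Big).$$
Summing over iterations bounds the expected number of indices with $D_Q(z^{(i)})>\epsilon_3$ by $\Delta/\delta$. The remaining claims follow as in Theorem 6. ∎

### A.3 Proof of Theorem 9

We first bound the third derivative. For a unit vector $u$ and $h>0$, comparing the Hessians at $x\pm hu$ and using (1) gives $2h\|T(u)\|\le2\ell+Lh^2$. With $h=\sqrt{2\ell/L}$ this yields
$$\|\nabla^3f(x)\|\le\sqrt{2\ell L}\qquad\text{for all }x.\tag{11}$$
In particular, the Hessian is Lipschitz. We run Algorithm 4 with $\chi=2+\ell/\gamma$. Algorithms 3 and 4 then use the Hessian only through two operations, and both can be done with gradients.

*Negative curvature search.* We use the following result of Allen-Zhu and Li (2018), for their procedure Neon2$^{\rm det}$. Suppose $f$ has an $\ell$-Lipschitz gradient and a Lipschitz Hessian. Given $x$, $\nu\in(0,\ell]$ and $p'\in(0,1/2)$, the procedure uses $O(\sqrt{\ell/\nu}\,\log^2(n/p'))$ gradients. With probability at least $1-p'$, it either correctly reports $\nabla^2f(x)\succeq-\nu I$ or returns a unit $v$ with $v^\top\nabla^2f(x)v\le-\nu/2$. This implements Curv. For $\nu>\ell$ no search is needed.

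*Linear systems.* Let $A=H/\tau+2I$ satisfy $I\preceq A\preceq\chi I$, and let $\eta\in(0,1/2)$. Chebyshev approximation gives a polynomial $q$ of degree $m=O(\sqrt\chi\log(1/\eta))$ with $|1-\lambda q(\lambda)|\le\eta/2$ on $[1,\chi]$. Evaluate $q(A)b$ by Horner's rule, replacing each product $Hv$ by
$$\frac{\nabla f(x+hv)-\nabla f(x-hv)}{2h}.$$
By (1), this has error at most $Lh^2\|v\|^3/6$. Choose $h$ so that each product with $A$ has error at most $\eta\|b\|/(2m\chi^m)$. The result $d$ then satisfies $\|Ad-b\|\le\eta\|b\|$, and it costs $2m$ gradients. Both algorithms need only $1/\eta=O(\sqrt\chi)$.

Next we analyze one trial, assuming that its calls to Curv satisfy (7).

**Lemma 6.** *Suppose $0<\tau\le2\ell$ and $H\succeq-\tau I$ at $z$. Suppose also that*
$$\|T_{S_\tau}\|_F^2\ge6L(80n)^2\tau\qquad\text{or}\qquad\|T_{S_\tau}\|^2\ge6L(80\sqrt n)^2\tau.$$
*Then with probability at least $1/8$ over $\xi$, a trial at scale $\tau$ finds a point of value at most $f(z)-\tau^2/L$.*

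*Proof.* Measure lengths in units of $\sqrt{\tau/L}$ and values in units of $\tau^2/L$. Then $L=\tau=1$ and $\ell\ge1/2$. Let $A=H+2I\succeq I$ and $\bar s=A^{-1}\xi$, and let $P$ project onto $S_1$. The matrix $A^{-1}$ commutes with $P$, and its eigenvalues on $S_1$ are at least $1/3$.

In the first case let $Y=\|PT(\bar s)P\|_F^2/n$. Expanding $\xi$ in an eigenbasis of $H$ gives $\mathbb EY\ge\|T_{S_1}\|_F^2/(9n^2)$. In the second case let $Y=T(\bar s,u,u)^2$, where the unit vector $u\in S_1$ attains $\|T_{S_1}\|$. Then $\mathbb EY=\|A^{-1}T(\cdot,u,u)\|^2/n\ge\|T_{S_1}\|^2/(9n)$. In both cases
$$Y\le\|PT(\bar s)P\|^2,\qquad\mathbb EY\ge6\cdot80^2/9>4\cdot31^2.$$

The variable $Y$ is a nonnegative quadratic form in a centered Gaussian, so $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\Pr[Y\ge\mathbb EY/4]\ge3/16$, and Markov's inequality gives $\Pr[\|\xi\|>4]\le1/16$. So with probability at least $1/8$,
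$$\|\xi\|\le4\qquad\text{and}\qquad\|PT(\bar s)P\|\ge31.$$

Assume this event, and let $e=s-\bar s$. Then $\|e\|\le1/\sqrt{2\ell}\le1$, so $\|s\|\le5$, and $\|T(e)\|\le1$ by (11). Also $\bar s^\top A\bar s\le16$ and $e^\top Ae\le(\ell+2)/(2\ell)\le4$, so $s^\top Hs\le s^\top As\le36$. By (1),
$$f(z+s)+f(z-s)-2f(z)\le36+5^4/12\le89.$$

If either value is at most $f(z)-1$ we are done, because Curv never increases $f$. Otherwise both are at most $f(z)+90$. Choose a unit $v\in S_1$ with $|T(\bar s,v,v)|\ge31$. For one of the two signs,
$$v^\top\nabla^2f(z\pm s)\,v\le1-31+1+\tfrac{25}2<-16.$$
By (7), Curv gains at least $96$ from that point, and so reaches a value below $f(z)-1$. ∎

*Proof of Theorem 9.* As long as no curvature search fails, there are at most $M$ passes through step 1 of Algorithm 3. By Lemma 2, they contain $O(M)$ rounds of Settle in total. There are thus $\tilde O(M)$ searches and linear solves, each costing $\tilde O(\sqrt{\ell/\gamma})$ gradients, and $\tilde O(M)$ further evaluations. Since
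$$M\sqrt{\ell/\gamma}\le2\Delta\,\ell^{1/2}L^{1/6}\epsilon^{-5/3},$$
this is the stated budget. We stop the algorithm if it exceeds the budget, and we choose $p'$ so that the searches fail with total probability at most $p/2$.

Lemma 2 gives the gradient and Hessian bounds at every $z$. Suppose $z$ violates one of the two third order bounds. Since $280>80\sqrt{12}$ and $\sqrt{L\gamma}=L^{2/3}\epsilon^{1/3}$, the corresponding $\tau^*$ exceeds $\gamma$. By (3), some $\tau=2^j\gamma$ with $j\ge0$ satisfies one of the two displayed hypotheses of Lemma 6. If this $\tau$ exceeds the largest scale in step 2, replace it by that scale. The largest scale lies in $[\ell,2\ell]$, so $S_\tau$ is still $\mathbb R^n$ and the hypothesis is preserved.

By Lemma 6, all trials at this scale fail with probability at most $(7/8)^{8\ln(2M/p)}\le p/(2M)$. A successful trial gains $\tau^2/L\ge Lr^4$, so $z$ is not output. A union bound over the passes completes the proof. ∎

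### A.4 Proof of Lemma 4

Let $Z$ be a symmetric tensor whose entries $Z_{ijk}$ with $i<j<k$ are independent random signs, and whose entries with a repeated index are zero. Then $\|Z\|_F^2=n(n-1)(n-2)$.

For a unit vector $u$, we have $Z(u,u,u)=6\sum_{i<j<k}Z_{ijk}u_iu_ju_k$, and the squares of the coefficients sum to at most $6$. Hoeffding's inequality gives
$$\Pr\big[|Z(u,u,u)|>6\sqrt n\big]\le2e^{-3n}.$$
The unit sphere has a $\frac16$-net with at most $13^n$ points, and $2\cdot13^ne^{-3n}<1$. So some $Z$ satisfies $|Z(u,u,u)|\le6\sqrt n$ on the whole net.

Moving a unit vector to its nearest net point changes the cubic form by at most $\|Z\|/2$. Hence $\|Z\|\le12\sqrt n$, and $W=Z/\|Z\|$ has $\|W\|_F\ge(n-2)/12\ge n/13$. ∎
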